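# Queries Replace Conditioning: Semi-Supervised Max-Sum Clustering Beyond Dense Instances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study max-sum clustering of $n$ points when an oracle answers queries about a target clustering. Existing guarantees in this setting are additive, and are vacuous when the optimum is small. We show that queries can do the work of the conditioning step in semidefinite programming hierarchies. Given any efficiently solvable convex relaxation that contains the target clustering, the labels of $q$ random points suffice to find a feasible point with average squared covariance $O(1/q)$ in polynomial time. This rate is optimal under randomized Gap-ETH.

As a consequence, $q\le n/2$ random labels give an $O(\log(n/q))$-approximation for every instance whose total null similarity is at most its total similarity. This includes the modularity null hypothesis. Any fixed fraction of the labels therefore gives a constant factor, whatever the density, the optimal value, or the number of clusters.

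For arbitrary weights, a second algorithm approximates the total weight of disagreements within $O(\log(n/q))$ using $q$ same-cluster queries. It tolerates random errors at any known constant rate below $1/2$. If the errors are persistent, the ratio increases by $O(\log\log n)$.

## KEYWORDS

semi-supervised learning, max-sum clustering, modularity, correlation clustering, global correlation rounding

## 1 INTRODUCTION

In max-sum clustering we are given a similarity function $f$ and a null hypothesis $g$, and we want to maximize the sum of $f-g$ over all pairs that share a cluster. The problem generalizes modularity maximization and is hard to approximate. It is natural to ask how much easier it becomes when an expert can tell us how a few of the points should be clustered.

Voevodski [24] gave an answer for dense instances. With weights in $[0,1]$, a number of queries independent of $n$ gives additive error $\epsilon n^2$. The method takes a sampling algorithm that enumerates all labelings of a sample [16], and asks the oracle for the labeling instead. That paper leaves three cases open: instances with a small optimum, such as social networks; an unknown number of clusters, some of them small; and noisy same-cluster queries.

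Beyond dense instances, the counterpart of enumerating a sample is *conditioning* [5, 21]. We solve level $q$ of a semidefinite hierarchy and condition on the labels of about $q$ points. The points then become nearly uncorrelated on average, which makes the solution much easier to round. Here the oracle has no obvious role. The expensive step is solving a program of size $n^{\Theta(q)}$, and this step comes before any label is used.

We show that the oracle can nevertheless replace the hierarchy. We only solve relaxations of polynomial size, and we use each label to take one gradient step.

### 1.1 Our Results

All guarantees compare the output with the clustering known to the oracle, which need not be optimal. With exact answers, we do not need to know its number of clusters.

**Decorrelating a relaxation.** Theorem 3.1 takes any convex relaxation that contains the oracle's clustering. Using $q$ random labels, with probability at least $1/2$ it finds a feasible point whose average squared covariance is at most $36/q$. Every constraint is preserved, including any bound on the objective.

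**A multiplicative guarantee.** Suppose that $\sum g\le\sum f$, as holds for the average-similarity and degree-based null hypotheses. Theorem 3.3 gives an $O(\log(n/q))$-approximation in expectation from $q\le n/2$ uniformly random labels. In comparison, clustering only the labeled points gives ratio about $(n/q)^2$, and the best published unsupervised ratio is $O(\log n)$ [6, 9].

**Sparse graphs.** Suppose that the normalized adjacency matrix has $r$ eigenvalues above $\epsilon$. Theorem 3.6 finds a clustering with modularity within $3\epsilon$ of the oracle's using $O(r/\epsilon^2)$ labels, however sparse the graph is.

**Noisy same-cluster queries.** For arbitrary $f$ and $g$ we may measure a clustering by its disagreements, which is weighted correlation clustering. Theorem 3.7 gives an $O(\log K)$-approximation from $O(n/K)$ same-cluster queries, for any number of clusters. The answers may be flipped at any known constant rate below $1/2$. If repeating a query repeats the error, we require $K=\Omega(\log n)$.

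**Lower bounds.** Section 4 shows that the rate $1/q$ is optimal under randomized Gap-ETH. It also shows that $n^{1-\epsilon}$ labels cannot give a constant factor for max-sum clustering unless NP has circuits of quasi-polynomial size.

### 1.2 Related Work

Barak, Raghavendra and Steurer [5] and Raghavendra and Tan [21] developed rounding by conditioning. Guruswami and Sinop [17] reduce the running time of several such algorithms to $2^{O(q)}n^{O(1)}$. Anderson et al. [2] avoid hierarchies on graphs with few large eigenvalues by enumerating a subspace, and Theorem 3.6 is a query counterpart of these results. Manurangsi and Trevisan [19] use conditioning to shrink the balls of a metric relaxation, and obtain ratio $O(\sqrt{\log K})$ for several cut problems in time $\exp(n/K)\,n^{O(1)}$. Section 3.5 aims for a similar structure.

Optimization with predicted labels is studied in [4, 12, 15]. The closest result is that of Ghoshal, Makarychev and Makarychev [15]. Given labels of bias $\epsilon$, they maximize $x^\top Ax$ over $\{\pm1\}^n$ with additive error $\sqrt n\|A\|_F/\epsilon$. This error can exceed the optimum, so it does not give a ratio for general $A$.

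Weighted correlation clustering is equivalent to multicut. It has an $O(\log n)$-approximation [8, 13], and no constant-factor approximation under the Unique Games Conjecture [10]. The algorithms with same-cluster queries in [1, 23] are for complete unweighted graphs. Mazumdar and Saha [20] recover the clustering itself from noisy same-cluster queries, which takes $\Omega(nk)$ queries for $k$ clusters.

We borrow several tools. Our first algorithm is a form of online gradient descent [25], and the second uses the log-determinant regularizer of Christiano [11]. For rounding we use truncated Gaussians [9] and the random partitions of Calinescu, Karloff and Rabani [7]. The use of matrix energy to find large cuts appears in Räty and Tomon [22].

## 2 PRELIMINARIES

The points are $1,\dots,n$. The functions $f$ and $g$ assign non-negative rational numbers to pairs of distinct points. Let $w_{ij}=f_{ij}-g_{ij}$, and let $A$ be the symmetric matrix with these entries and zero diagonal. Let $w^+$ and $w^-$ denote the positive and negative parts of $w$. For a clustering $C$ we define

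$$\Phi(C)=\sum_{i<j\text{ together in }C}w_{ij},\qquad \mathrm{Dis}(C)=\sum_{i<j}w^+_{ij}-\Phi(C).$$

The disagreement $\mathrm{Dis}(C)$ charges $w^+_{ij}$ for each separated pair and $w^-_{ij}$ for each joined pair. The two objectives have the same optimal clusterings. For multiplicative guarantees we scale the weights to be integers.

### 2.1 Null Hypotheses

We call an instance *balanced* if $\sum_{i<j}w_{ij}\ge0$. Let $d_i=\sum_{j\ne i} f_{ij}$ and $vol=\sum_i d_i$. The average-similarity null hypothesis $g_{ij}=vol/n^2$ gives a balanced instance. So does the degree-based null hypothesis $g_{ij}=\eta\, d_id_j/vol$ with resolution $\eta\le1$, and in particular the modularity setting $\eta=1$.

The usual normalized modularity equals $2\Phi(C)/vol-\eta\sum_i(d_i/vol)^2$. A ratio for $\Phi$ is therefore a ratio for the modularity gained over the clustering into singletons.

Some assumption is needed for a logarithmic ratio. For unrestricted weights, it is NP-hard to approximate $\Phi$ within $n^{1-\epsilon}$ without supervision [6].

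### 2.2 Notation and Definitions

We write $C^*$ for the fixed clustering known to the oracle. Its cluster indices lie in $\{1,\dots,k\}$, and for an exact oracle we may take $k=n$.

**Definition 2.1 (Cluster Assignment Oracle).** *Given a point, the oracle returns the index of its cluster in $C^*$. In the noisy version, each answer is independently replaced with probability $\alpha<1$ by a uniformly random index, where $\alpha$ and $k$ are known.*

Put $\sigma=1/(1-\alpha)$, so $\sigma=1$ for an exact oracle. From an answer $l$ we form the vector $y=\sigma(e_l-\frac{\alpha}{k}\mathbf 1)$. Then $\|y\|\le\sigma$, and $\mathbf E[y]$ is the indicator vector of the true index.

**Definition 2.2 (Same-Cluster Oracle).** *Given two points, the oracle returns 1 if they are together in $C^*$ and 0 otherwise. In the noisy version, answers are flipped with known probability $\alpha<1/2$. The noise is* fresh *if it is drawn independently for each query, and* persistent *if it is drawn independently, but only once, for each pair.*

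Relaxations describe a pair of points in one of two ways. They record either the probability that the points are together, or the joint distribution of their labels. To treat both, let $a\bullet b$ denote the inner product $\langle a,b\rangle$ in the first case and the outer product $ab^\top$ in the second. In both cases $\|a\bullet b\|\le\|a\|\|b\|$ for the Euclidean norms.

**Definition 2.3 (Fractional Solution).** *A fractional solution $z=(m,Z)$ consists of a probability vector $m_i\in\mathbb R^k$ for each point and an entry $Z_{ij}$ for each ordered pair, including $i=j$. This entry is a number in $[0,1]$ in the first case, and a distribution on pairs of labels in the second. The covariances of $z$ are $\Sigma_{ij}=Z_{ij}-m_i\bullet m_j$. For distributions $\nu,\pi$ on the points, its global correlation is*

$$\mathrm{cor}(z)=\sum_{i,j}\nu_i\pi_j\|\Sigma_{ij}\|^2.$$

The clustering $C^*$ gives the solution $z^*$ in which $m_i^*$ is the indicator vector of the index of $i$, and $Z^*_{ij}=m_i^*\bullet m_j^*$.

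We use the following standard fact, which follows by summing the expected decreases.

**Proposition 2.4.** *Let $\Psi_t\ge0$ be an adapted process with $\Psi_0\le B$, and let $N$ be a stopping time. If the conditional expectation of $\Psi_{t+1}$ is at most $\Psi_t-c$ whenever $t<N$, where $c>0$, then $\mathbf E[N]\le B/c$.*

As is customary, we describe convex optimization, eigendecomposition and Gaussian sampling as exact. Exponentially small errors do not affect the arguments, so standard polynomial-time routines suffice. We have not tried to optimize constants.

## 3 ALGORITHM

We first describe the general procedure and analyze it. We then apply it to the max-sum objective, and finally turn to same-cluster queries.

### 3.1 General Idea

The oracle's solution satisfies $Z_{ij}=m_i\bullet m_j$. This condition is not convex, but it becomes linear once we know the label of $i$. We could add the resulting constraints to the relaxation. However, the relaxation may then treat the queried points as exceptions and leave everything else unchanged.

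Instead we use the fact that the queried point is random, so that one row gives an unbiased estimate of an average over all rows. We combine this estimate with the current covariances to form a random linear function. In expectation, its values at the current solution and at $z^*$ differ by exactly $\mathrm{cor}(z)$. Its squared norm is also only $O(\mathrm{cor}(z))$ in expectation. A gradient step of constant size therefore reduces the squared distance to $z^*$ by $\Omega(\mathrm{cor}(z))$. This distance is bounded, so the correlation cannot stay large for long.

### 3.2 Description and Performance Analysis

We measure distances with the Euclidean seminorm

$$\|z\|^2=\sum_i(\nu_i+\pi_i)\|m_i\|^2+\sum_{i,j}\nu_i\pi_j\|Z_{ij}\|^2 .$$

Any two fractional solutions are at squared distance at most 6. Given the current solution $z$, a queried point $I$, and the vector $y$ formed from the answer, we define a linear function of $z'=(m',Z')$:

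$$\ell(z')=\sum_{i,j}\nu_i\pi_j\big\langle\Sigma_{ij},\,Z'_{ij}-m'_i\bullet m_j\big\rangle-\sum_j\pi_j\big\langle\Sigma_{Ij},\,y\bullet m'_j\big\rangle. \tag{1}$$

We do not know the objective value of $C^*$. The algorithm therefore takes a chain $\mathcal R_1\supseteq\dots\supseteq\mathcal R_h$ of non-empty compact convex sets of fractional solutions, one for each guess.

> **Algorithm 1** Decorrelate$(\mathcal R_1,\dots,\mathcal R_h,\nu,\pi,q)$
>
> 1. Set $\theta=36\sigma^2/q$ and $\tau=1/(3\sigma^2)$. Choose any $z\in\mathcal R_1$.
> 2. For $s=1,\dots,h$:
>    - Replace $z$ by a nearest point of $\mathcal R_s$.
>    - While $\mathrm{cor}(z)>\theta$: halt if $q$ queries have been made. Otherwise draw $I\sim\nu$, query it, and replace $z$ by a minimizer of $2\tau\ell(z')+\|z'-z\|^2$ over $z'\in\mathcal R_s$.
>    - Output $z$.

**Theorem 3.1.** *Algorithm 1 queries at most $q$ points, drawn independently from $\nu$, and solves at most $q+h$ convex quadratic programs over the sets $\mathcal R_s$. If $z^*\in\mathcal R_s$, then with probability at least $1/2$ one of its outputs is a solution $z\in\mathcal R_s$ with $\mathrm{cor}(z)\le36\sigma^2/q$.*

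The sets are arbitrary. For example, they may describe the pairwise marginals of any fixed level of a hierarchy, with triangle inequalities or constraints on cluster sizes. The proof rests on the following lemma.

**Lemma 3.2.** *Suppose that the current set contains $z^*$, and that a query changes $z$ to $z^+$. Then*

$$\mathbf E\|z^+-z^*\|^2\le\|z-z^*\|^2-\mathrm{cor}(z)/(3\sigma^2).$$

*Proof.* Write $c=\mathrm{cor}(z)$. Averaging (1) over $I$ and $y$ gives

$$\mathbf E[\ell(z')]=\sum_{i,j}\nu_i\pi_j\big\langle\Sigma_{ij},\,Z'_{ij}-m'_i\bullet m_j-m_i^*\bullet m'_j\big\rangle .$$

For $z'=z$ the second argument is $\Sigma_{ij}-m_i^*\bullet m_j$. For $z'=z^*$ it is $-m_i^*\bullet m_j$. Therefore $\mathbf E[\ell(z-z^*)]=c$.

Next we bound the norm of $\ell$. Let $c_I=\sum_j\pi_j\|\Sigma_{Ij}\|^2$, so $\mathbf E[c_I]=c$. Since $\|m_j\|\le1$ and $\|y\|\le\sigma$, the Cauchy–Schwarz inequality shows that for every vector $z'$,

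$$|\ell(z')|\le\sqrt c\,\Big(\sum_{i,j}\nu_i\pi_j\|Z'_{ij}\|^2\Big)^{1/2}+\sqrt c\,\Big(\sum_i\nu_i\|m'_i\|^2\Big)^{1/2}+\sigma\sqrt{c_I}\,\Big(\sum_j\pi_j\|m'_j\|^2\Big)^{1/2}.$$

Hence $|\ell(z')|\le\Lambda\|z'\|$, where $\Lambda^2=2c+\sigma^2c_I$ and $\mathbf E[\Lambda^2]\le3\sigma^2c$.

The optimality of $z^+$ gives $\langle z^+-z,z^*-z^+\rangle\ge\tau\ell(z^+-z^*)$. Expanding $\|z-z^*\|^2$ around $z^+$, we obtain

$$\begin{aligned}\|z^+-z^*\|^2&\le\|z-z^*\|^2-\|z-z^+\|^2-2\tau\ell(z-z^*)+2\tau\ell(z-z^+)\\&\le\|z-z^*\|^2-2\tau\ell(z-z^*)+\tau^2\Lambda^2 .\end{aligned}$$

The expected decrease is at least $2\tau c-3\tau^2\sigma^2c=c/(3\sigma^2)$. □

*Proof of Theorem 3.1.* Run the algorithm without its query limit, and let $N$ be the number of queries in rounds $1,\dots,s$. All the sets in these rounds contain $z^*$, so projecting onto them does not increase $\|z-z^*\|^2$. This quantity starts at no more than 6. By Lemma 3.2, each query decreases it in expectation by at least $\theta/(3\sigma^2)$.

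Proposition 2.4 gives $\mathbf E[N]\le18\sigma^2/\theta=q/2$. With probability at least $1/2$ we have $N\le q$, and then the algorithm completes round $s$. The other claims hold by construction. □

### 3.3 Multiplicative Approximation

From now on $\bullet$ is the inner product. Let $M$ be the matrix with rows $m_i$, so that $\Sigma=Z-MM^\top$. Let $\mathcal Q$ be the set of fractional solutions with $Z_{ii}=1$ for all $i$ and $\Sigma\succeq0$. By Schur complements, $\mathcal Q$ is the feasible set of a semidefinite program. It contains $z^*$. We extend the objective by $\Phi(z)=\frac12\langle A,Z\rangle$.

Write $A=A_+-A_-$, where $A_+$ and $A_-$ are the positive semidefinite matrices given by the positive and negative eigenvalues of $A$. Since $A$ has trace zero, they have the same trace $\mathcal E$. We may assume that $A\ne0$, so $\mathcal E>0$. Let $P$ be the orthogonal projection onto the range of $A_+$.

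We use two rounding procedures. *Independent rounding* draws the label of each point $i$ from $m_i$. Its expected value is $\frac12\langle A,MM^\top\rangle$.

The procedure Gaussian$(\Gamma,T)$ takes a matrix $\Gamma\succeq0$ with diagonal at most 1. It raises the diagonal to 1, obtaining $\hat\Gamma$, and draws $\xi\sim N(0,\hat\Gamma)$. Let $\psi$ truncate a number to $[-T,T]$. The procedure gives each point $i$ an independent sign with mean $\psi(\xi_i)/T$, and returns the two sign classes.

> **Algorithm 2** Balanced-Max-Sum$(f,g,q)$
>
> 1. Let $\nu$ be uniform, $\pi_j=(A_-)_{jj}/\mathcal E$, $B=1+36\sigma^2n/q$, and $T^2=4+2\ln B$.
> 2. Run Algorithm 1 on the non-empty sets $\{z\in\mathcal Q:\Phi(z)\ge2^s\}$, $s=0,1,\dots$
> 3. For each output $z$, apply independent rounding and Gaussian$(\Sigma,T)$.
> 4. Return the best of these clusterings, Gaussian$(P,2)$, and the singletons.

**Theorem 3.3.** *Given a balanced instance and $q\ge1$, Algorithm 2 queries at most $q$ uniformly random points, runs in time polynomial in the input size and $q$, and outputs a clustering with expected value at least*

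$$\frac{\Phi(C^*)}{56+20\ln(1+36\sigma^2n/q)}.$$

**Corollary 3.4.** *For any fixed $\rho>0$ and noise rate $\alpha<1$, the labels of $\rho n$ random points give a constant-factor approximation in expectation for every balanced instance.*

The next lemma shows that the error of Gaussian rounding is controlled by the correlation.

**Lemma 3.5.** *On a balanced instance, the expected value $V$ of Gaussian$(\Gamma,T)$ satisfies*

$$4T^2V\ge p^2\langle A,\Gamma\rangle-e^{-T^2/2}\sum_j(A_-)_{jj}\Big(1+\sum_i\Gamma_{ij}^2\Big),$$

*where $p=\Pr[|\xi_1|\le T]$. For $T\ge2$ we have $p^2\ge0.9$.*

*Proof.* Integration by parts gives $\mathbf E[\xi_1\psi(\xi_1)]=p$. Hence $\chi(u)=\psi(u)-pu$ is orthogonal to $1$ and to $u$ under the Gaussian measure. As $pu$ is the best linear approximation of $\psi$,

$$\mathbf E[\chi(\xi_1)^2]\le\mathbf E[(\psi(\xi_1)-\xi_1)^2]=\frac{2}{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+T)^2/2}\,du\le e^{-T^2/2}.$$

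Let $H_{ij}=\mathbf E[\chi(\xi_i)\chi(\xi_j)]$. Then $H\succeq0$ and $\mathbf E[\psi(\xi_i)\psi(\xi_j)]=p^2\hat\Gamma_{ij}+H_{ij}$. The Hermite expansion of $\chi$ has no terms of degree below 2, so $|H_{ij}|\le e^{-T^2/2}\hat\Gamma_{ij}^2$.

We have $\langle A_+,H\rangle\ge0$ and $|(A_-)_{ij}|\le\frac12((A_-)_{ii}+(A_-)_{jj})$. It follows that

$$\langle A,H\rangle\ge-\langle A_-,H\rangle\ge-e^{-T^2/2}\sum_j(A_-)_{jj}\sum_i\hat\Gamma_{ij}^2 .$$

Distinct points $i,j$ are together with probability $\frac12\big(1+\mathbf E[\psi(\xi_i)\psi(\xi_j)]/T^2\big)$. Therefore

$$V=\tfrac12\sum_{i<j}w_{ij}+\frac{1}{4T^2}\langle A,\,p^2\hat\Gamma+H\rangle .$$

The first term is non-negative because the instance is balanced. Finally, $\langle A,\hat\Gamma\rangle=\langle A,\Gamma\rangle$ and $\sum_i\hat\Gamma_{ij}^2\le1+\sum_i\Gamma_{ij}^2$. □

*Proof of Theorem 3.3.* The output always has non-negative value, so we may assume that $\Phi(C^*)\ge1$. There are polynomially many sets in step 2. Apply Theorem 3.1 to the last one that contains $z^*$. With probability at least $1/2$ we obtain $z\in\mathcal Q$ with $2\Phi(z)\ge\Phi(C^*)$ and $1+n\,\mathrm{cor}(z)\le B$.

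Condition on such a $z$, and let $V$ be the expected value of the output. Then $V$ is at least the expected value of each candidate. We consider the three rounded candidates in turn.

First, independent rounding gives $\langle A,MM^\top\rangle\le2V$.

Second, $\langle A,P\rangle=\mathcal E$ and $\sum_iP_{ij}^2=P_{jj}\le1$. Lemma 3.5 for Gaussian$(P,2)$ gives $16V\ge(0.9-2e^{-2})\mathcal E\ge\mathcal E/2$. Thus $\mathcal E\le32V$.

Third, our choice of $\nu$ and $\pi$ gives

$$\sum_j(A_-)_{jj}\Big(1+\sum_i\Sigma_{ij}^2\Big)=\mathcal E\,(1+n\,\mathrm{cor}(z))\le\mathcal EB .$$

Since $e^{-T^2/2}B=e^{-2}$, Lemma 3.5 for Gaussian$(\Sigma,T)$ gives

$$\langle A,\Sigma\rangle\le\tfrac{10}{9}\big(4T^2V+e^{-2}\mathcal E\big)\le(5T^2+6)V .$$

Combining these bounds,

$$\Phi(C^*)\le2\Phi(z)=\langle A,MM^\top\rangle+\langle A,\Sigma\rangle\le(5T^2+8)V=(28+10\ln B)V .$$

Removing the conditioning loses a factor of at most 2. □

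### 3.4 Sparse Graphs

Far fewer queries suffice when the similarity graph has few large eigenvalues. Assume that all degrees are positive, and let $\hat F_{ij}=f_{ij}/\sqrt{d_id_j}$, with zero diagonal. For $0<\epsilon<1$, let $r$ be the sum of the squares of the eigenvalues of $\hat F$ that exceed $\epsilon$. This is at least 1 and at most the number of such eigenvalues.

**Theorem 3.6.** *Consider the degree-based null hypothesis with any resolution $\eta\ge0$. Using $O(\sigma^2(r+\eta^2)\epsilon^{-2}\log\frac1\delta)$ cluster assignment queries, and time polynomial in this number and the input size, we can find with probability at least $1-\delta$ a clustering whose normalized modularity is at least that of $C^*$ minus $3\epsilon$.*

*Proof.* We may assume that $\Phi(C^*)\ge0$, since otherwise the singletons suffice. Put $\nu_i=\pi_i=d_i/vol$. Run Algorithm 1 on the non-empty sets $\{z\in\mathcal Q:\Phi(z)\ge s\epsilon\,vol/2\}$ for $s=0,\dots,\lfloor1/\epsilon\rfloor$, with $q=\lceil36\sigma^2(\sqrt r+\eta)^2/\epsilon^2\rceil$. Since $\Phi(C^*)\le vol/2$, with probability at least $1/2$ we obtain $z$ with

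$$\Phi(z)\ge\Phi(C^*)-\epsilon\,vol/2,\qquad(\sqrt r+\eta)\sqrt{\mathrm{cor}(z)}\le\epsilon .$$

Let $\tilde\Sigma_{ij}=\sqrt{\pi_i\pi_j}\,\Sigma_{ij}$. This matrix is positive semidefinite, has trace at most 1, and has squared Frobenius norm $\mathrm{cor}(z)$. We have

$$\frac{\langle A,\Sigma\rangle}{vol}=\langle\hat F,\tilde\Sigma\rangle-\eta\,\pi^\top\Sigma\pi+\eta\sum_i\pi_i\tilde\Sigma_{ii}.$$

Splitting the eigenvalues of $\hat F$ at $\epsilon$ bounds the first term by $\epsilon+\sqrt{r\,\mathrm{cor}(z)}$. The second term is non-positive, and the third is at most $\eta\sqrt{\mathrm{cor}(z)}$. The total is at most $2\epsilon$.

Independent rounding therefore has expected value $\Phi(z)-\frac12\langle A,\Sigma\rangle\ge\Phi(C^*)-\frac32\epsilon\,vol$. We derandomize it by conditional expectations. We repeat the whole procedure $\lceil\log_2\frac1\delta\rceil$ times and keep the best clustering. □

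### 3.5 Noisy Same-Cluster Oracle

We now allow arbitrary $f$ and $g$, and minimize the disagreement. Let $\beta=1-2\alpha$, where $\alpha$ is the noise rate in Definition 2.2, and let $\gamma=1/24$.

**Theorem 3.7.** *Let $2\le K\le n$ be an integer. If the noise is persistent, assume also that $K\ge96\ln n/(\gamma\beta)^2$. Algorithm 3 makes $O(n/(\beta^2K))$ same-cluster queries and runs in time polynomial in the input size and $1/\beta$. With probability at least $1/2$, it outputs a clustering with disagreement at most $O(\log K)\cdot\mathrm{Dis}(C^*)$.*

For example, $O(n/\log n)$ queries with a constant rate of persistent noise give an $O(\log\log n)$-approximation.

A bound on the average correlation is not enough here, because the cost may be concentrated on a few points. We therefore choose the queries adaptively and use a different potential.

Let $\mathcal P$ be the set of matrices $Z\succeq0$ with unit diagonal and non-negative entries for which $\mathrm{dist}(i,j)=1-Z_{ij}$ satisfies the triangle inequality. It contains $Z^*$. Define

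$$\mathrm{Dis}(Z)=\sum_{i<j}\big(w^+_{ij}(1-Z_{ij})+w^-_{ij}Z_{ij}\big),\qquad\mathcal P_L=\{Z\in\mathcal P:\mathrm{Dis}(Z)\le L\}.$$

**Definition 3.8.** *A point is* heavy *if at least $K$ points are within distance $1/48$ of it, and* light *otherwise. A* witness *is a pair of heavy points whose distance lies in $[1/4,3/4]$.*

Given a witness, choose sets $S$ and $S'$ of size $K$ within distance $1/48$ of its two points. We call $(S,S)$, $(S',S')$ and $(S,S')$ its *tests*. Write $u_S=\mathbf 1_S/K$, and let $\bar Z(U,V)=u_U^\top Zu_V$ be the average of $Z$ over $U\times V$.

For each test $(U,V)$ we query a uniformly random pair in $U\times V$ and set $y_{UV}=(\text{answer}-\alpha)/\beta$. If the two points coincide we set $y_{UV}=1$. We then form

$$G=\sum_{\text{tests }(U,V)}\big(\bar Z(U,V)-y_{UV}\big)\,\frac{u_Uu_V^\top+u_Vu_U^\top}{2}. \tag{2}$$

> **Algorithm 3** Same-Cluster-Max-Sum$(f,g,K)$
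>
> 1. If the connected components of the positive pairs have no disagreements, return them.
> 2. Set $\tau=\gamma^2\beta^2/144$, $c=\tau\gamma^2/4$, and $F(Z)=-\ln\det(I+Z/K)$. Let $L$ be the least power of two that is at least $\sum_{i<j}|w_{ij}|$.
> 3. While $L\ge1$ and $\mathcal P_L\neq\emptyset$, let $Z$ minimize $F$ over $\mathcal P_L$, and do the following:
>    - If $Z$ has no witness, round it by Lemma 3.11, store the clustering, and halve $L$.
>    - Otherwise, leave the loop if $\lceil4n/(cK)\rceil$ updates have been made. If not, query the tests of a witness and update $F$ to $F+\tau\langle G,\cdot\rangle$.
> 4. Return the best among the stored clusterings and the singletons.

We need three lemmas. The first shows that a witness exposes an error in $Z$.

**Lemma 3.9.** *Every witness has a test with $|\bar Z(U,V)-\bar Z^*(U,V)|\ge\gamma$.*

*Proof.* By the triangle inequality, $\bar Z(S,S)$ and $\bar Z(S',S')$ are at least $23/24$, and $\bar Z(S,S')\in[5/24,19/24]$. If the claim fails, then $\bar Z^*(S,S)$ and $\bar Z^*(S',S')$ exceed $11/12$, and $\bar Z^*(S,S')\in(1/6,5/6)$.

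Now $\bar Z^*(S,S)=\sum_l(|S\cap C^*_l|/K)^2$, so one cluster contains more than $11/12$ of $S$. The same holds for $S'$. If these two clusters coincide, then $\bar Z^*(S,S')>(11/12)^2>5/6$. If they differ, then $\bar Z^*(S,S')<2/12$. Both cases give a contradiction. □

The second lemma shows that each update makes progress. Let $\Psi=F(Z^*)-\min_{\mathcal P_L}F$.

**Lemma 3.10.** *Suppose that $|\mathbf E[y_{UV}]-\bar Z^*(U,V)|\le\gamma/4$ for each test. Then an update decreases $\Psi$ by at least $c$ in expectation.*

*Proof.* Let $Z$ be the current minimizer, $Y=KI+Z$, and $\tilde G=Y^{1/2}GY^{1/2}$. For a set $U$ of size $K$ we have $u_U^\top Yu_U=1+\bar Z(U,U)\le2$. Each coefficient in (2) has absolute value at most $1/\beta$. Hence $\|\tilde G\|_F\le6/\beta$ and $\tau\|\tilde G\|_F\le1/2$.

Take any $Z'\in\mathcal P_L$, and put $J=Y^{-1/2}(KI+Z')Y^{-1/2}\succ0$. The function $F$ is a negative log-determinant plus a linear function, and $\langle\nabla F(Z),Z'-Z\rangle\ge0$. Therefore

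$$F(Z')\ge F(Z)+\operatorname{tr}(J-I)-\ln\det J .$$

Also $\langle G,Z'-Z\rangle=\langle\tilde G,J-I\rangle$. The updated function $F^+$ thus satisfies

$$F^+(Z')\ge F(Z)+\tau\langle G,Z\rangle+\langle I+\tau\tilde G,\,J-I\rangle-\ln\det J .$$

The sum of the last two terms is smallest at $J=(I+\tau\tilde G)^{-1}$, where it equals $\ln\det(I+\tau\tilde G)-\tau\operatorname{tr}\tilde G$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, this is at least $-\tau^2\|\tilde G\|_F^2$. We conclude that

$$\Psi^+\le\Psi-\tau\langle G,Z-Z^*\rangle+36\tau^2/\beta^2 .$$

Let $\Delta\in\mathbb R^3$ list the differences $\bar Z(U,V)-\bar Z^*(U,V)$ over the tests. By Lemma 3.9, $\|\Delta\|\ge\gamma$. The assumption on $y_{UV}$ gives

$$\mathbf E\langle G,Z-Z^*\rangle\ge\|\Delta\|^2-\tfrac{\sqrt3}{4}\gamma\|\Delta\|\ge\gamma^2/2 .$$

The expected decrease is at least $\tau\gamma^2/2-36\tau^2/\beta^2=c$. □

The third lemma rounds a solution without witnesses.

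**Lemma 3.11.** *If $Z\in\mathcal P$ has no witness, we can sample in polynomial time a clustering with expected disagreement $O(\log K)\cdot\mathrm{Dis}(Z)$.*

*Proof.* Choose a maximal set of heavy points with pairwise distances greater than $3/4$, and call them leaders. Since there is no witness, every heavy point is within $1/4$ of a leader. Draw $R$ uniformly from $[1/4,3/8]$, and make the closed ball of radius $R$ around each leader a cluster. These balls are disjoint and cover the heavy points.

Independently, draw $R'$ uniformly from $[0,1/48]$ and order the light points at random. Assign each remaining point to the first light point within distance $R'$ of it. Points with the same assignment form a cluster.

Every cluster has diameter at most $3/4$. A pair $i,j$ can therefore be together only if $Z_{ij}\ge1/4$, and the negative pairs cost at most 4 times their fractional cost.

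Now consider the probability that $i$ and $j$ are separated. Each point is within $3/8$ of at most one leader. So the probability that some ball contains exactly one of $i$ and $j$ is at most $2\cdot8\,\mathrm{dist}(i,j)$.

If both points remain for the second stage, they are light, and fewer than $2K$ points are within $1/48$ of either. Sort the light ones among these by their distance to $\{i,j\}$. Suppose that the $t$-th is the first in the random order to reach one of $i,j$, and that it misses the other. Then $R'$ lies in a fixed interval of length at most $\mathrm{dist}(i,j)$, and this point precedes the $t-1$ points sorted before it. This has probability at most $48\,\mathrm{dist}(i,j)/t$.

Summing over $t$, the pair is separated with probability at most $\big(16+48(1+\ln 2K)\big)(1-Z_{ij})$. □

*Proof of Theorem 3.7.* If some clustering has no disagreements, step 1 finds one. We may therefore assume that $\mathrm{Dis}(C^*)\ge1$.

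With exact answers or fresh noise, $y_{UV}$ is unbiased and Lemma 3.10 applies. With persistent noise, fix sets $U,V$ of size $K$. The average over $U\times V$ of the rescaled answers has mean $\bar Z^*(U,V)$. It is a sum of at most $K^2$ independent terms, each with range at most $2/(\beta K^2)$. By Hoeffding's inequality, it deviates by more than $\gamma/4$ with probability at most

$$2\exp(-\gamma^2\beta^2K^2/32)\le2n^{-3K}.$$

There are at most $n^{2K}$ choices of $U$ and $V$. With probability at least $1-2n^{-K}\ge8/9$, the assumption of Lemma 3.10 thus holds for all possible tests. We condition on any noise outcome for which it does.

Let $L^*$ be the least power of two that is at least $\mathrm{Dis}(C^*)$. While $L\ge L^*$ we have $Z^*\in\mathcal P_L$, so $\Psi\ge0$. Initially $\Psi\le n/K$, because $0\le\ln\det(I+Z/K)\le\operatorname{tr}(Z)/K=n/K$ on $\mathcal P$. Halving $L$ does not increase $\Psi$.

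Ignore the limit on updates for a moment. By Proposition 2.4, the expected number of updates made while $L\ge L^*$ is at most $n/(cK)$. So with probability at least $3/4$, the actual algorithm rounds a solution with $\mathrm{Dis}(Z)\le L^*<2\,\mathrm{Dis}(C^*)$.

With probability at least $3/4$, the rounding costs at most 4 times its expectation. The overall success probability is at least $\frac89\cdot\frac34\cdot\frac34=\frac12$. Each update makes at most three queries, and $c=\Theta(\beta^2)$. □

## 4 LOWER BOUNDS

We first show that the rate in Theorem 3.1 cannot be improved. We use randomized Gap-ETH [14, 18] in its bounded-occurrence form. Consider 3-CNF formulas with $N$ variables, each occurring in at most $D$ clauses. The hypothesis states that, for some constants $D$ and $\zeta>0$, no randomized algorithm with running time $2^{\zeta N}N^{O(1)}$ distinguishes satisfiable formulas from those in which every assignment violates more than $\zeta N$ clauses.

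**Proposition 4.1.** *Under randomized Gap-ETH there is a constant $c_0>0$ such that no polynomial-time algorithm achieves the guarantee of Theorem 3.1 with correlation $c_0/q$. This holds even for exact adaptive queries, $k=2$, and a single polytope.*

*Proof.* Represent each variable $v$ by a block of $n/N$ points, where $n\le N^{O(1)}$ is any multiple of $N$. Within this block, require $m_i=(p_v,1-p_v)$ and $Z_{ij}=1$. Require the literals of each clause to have total probability at least 1. Every satisfying assignment is feasible. Let $\nu,\pi$ be uniform, and let $q=\lfloor\zeta N\rfloor\ge\zeta N/2$.

Call $v$ undecided if $p_v\in[1/3,2/3]$. Within its block we then have $\Sigma_{ij}=2p_v(1-p_v)\ge4/9$. If $\mathrm{cor}(z)\le c_0/q$, at most $6c_0N^2/q\le12c_0N/\zeta$ variables are undecided.

Round each $p_v$ to the nearest integer. A clause without undecided variables is satisfied, since one of its literals has probability at least $1/3$, and hence more than $2/3$. For $c_0=\zeta^2/(12D)$, at most $\zeta N$ clauses are violated. Running the algorithm on all $2^q$ sequences of answers now contradicts the hypothesis. □

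Next we show why Theorem 3.3 needs a nearly linear number of queries to improve on unsupervised algorithms.

**Proposition 4.2.** *Suppose that a polynomial-time algorithm has expected ratio $a$ on balanced instances with $n=tN$ points, and makes at most $t/(4a)$ cluster assignment queries to an optimal clustering. Then balanced instances with $N$ points and description length $b$ can be approximated within $8a$, without queries, by circuits of size polynomial in $n$, $a$ and $b$.*

*Proof.* It suffices to treat instances with positive optimum. The circuit can try all relevant scalings by powers of two, so assume that the optimum lies in $[1,2)$. Fix an optimal clustering of each instance.

Given a distribution on instances, draw $t$ of them independently. Run the algorithm on their disjoint union, with zero weights and disjoint cluster indices between the parts. The output has expected value at least $t/a$. The parts that receive a query contribute at most $t/(2a)$.

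Each part contributes less than 2. With probability at least $1/(8a)$, a uniformly random part therefore receives no query and contributes at least $1/(4a)$. By averaging, we can fix its position, the other parts with their optimal clusterings, and the random bits. This gives a circuit that achieves ratio $8a$ on a $1/(8a)$ fraction of the distribution.

Apply this repeatedly to the uniform distribution on the instances not yet handled. After $O(ab)$ repetitions none remain, and we return the best output of these circuits. □

Consequently, ratio $o(\log(n/q))$ with $q=n^{1-\epsilon}$ would give polynomial-size circuits that beat the unsupervised ratio $O(\log N)$.

Balanced instances also contain the problem of maximizing $x^\top Qx$ over $\{\pm1\}^N$, where $Q$ is symmetric with zero diagonal. To see this, take points $i$ and $\bar i$, with $w_{ij}=w_{\bar i\bar j}=Q_{ij}$ and $w_{i\bar j}=-Q_{ij}$. Then $\Phi(C)=\frac12\sum_lv_l^\top Qv_l$, where $v_l(i)=\mathbf 1[i\in C_l]-\mathbf 1[\bar i\in C_l]$.

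A sign vector $x$ gives a clustering of value $x^\top Qx$. Conversely, with random signs, the vector $\frac12\sum_l\pm v_l$ lies in $[-1,1]^N$ and has expected value $\Phi(C)/2$. It can be rounded to a sign vector without loss.

Arora et al. [3] show that this quadratic problem is quasi-NP-hard to approximate within some fixed positive power of $\log N$. Hence $n^{1-\epsilon}$ labels do not give a constant factor unless NP has circuits of quasi-polynomial size.

## 5 DISCUSSION

We have shown that $q$ random labels give the $O(1/q)$ bound on average squared covariance that is normally obtained from $q$ levels of a hierarchy. For balanced max-sum instances, this replaces $n$ by $n/q$ in the logarithmic approximation ratio. Same-cluster queries do the same for the disagreement objective with arbitrary weights. These guarantees apply to small optima and small clusters, and the second applies to a noisy same-cluster oracle.

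Several questions remain. We do not prove a matching $\Omega(\log(n/q))$ lower bound when $n/q$ grows slowly. Theorem 3.3 does not cover resolutions $\eta>1$. Its noise model requires fresh, uniformly random errors, whereas the oracle in [24] may choose the wrong label arbitrarily. We also do not know whether the condition $K=\Omega(\log n)$ is needed for persistent noise. Finally, our algorithms solve many semidefinite programs, and we have not evaluated them experimentally.

## REFERENCES

[1] N. Ailon, A. Bhattacharya, and R. Jaiswal. 2018. Approximate Correlation Clustering Using Same-Cluster Queries. In *LATIN*.

[2] P. Anderson, S. B. Hopkins, A. Rajaraman, and D. Steurer. 2025. Faster MAX-CUT on Bounded Threshold Rank Graphs. arXiv:2511.11499.

[3] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra. 2005. On Non-Approximability for Quadratic Programs. In *FOCS*.

[4] E. Bampis, B. Escoffier, and M. Xefteris. 2024. Parsimonious Learning-Augmented Approximations for Dense Instances of NP-hard Problems. In *ICML*.

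[5] B. Barak, P. Raghavendra, and D. Steurer. 2011. Rounding Semidefinite Programming Hierarchies via Global Correlation. In *FOCS*.

[6] M. Bullinger, V. Chatziafratis, A. Methuku, P. Shahkar, and J. A. Zeng. Welfare Approximation in Additively Separable Hedonic Games. arXiv:2503.06017.

[7] G. Calinescu, H. Karloff, and Y. Rabani. 2005. Approximation Algorithms for the 0-Extension Problem. *SIAM J. Comput.* 34, 2.

[8] M. Charikar, V. Guruswami, and A. Wirth. 2005. Clustering with Qualitative Information. *J. Comput. System Sci.* 71, 3.

[9] M. Charikar and A. Wirth. 2004. Maximizing Quadratic Programs: Extending Grothendieck's Inequality. In *FOCS*.

[10] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar. 2006. On the Hardness of Approximating Multicut and Sparsest-Cut. *Computational Complexity* 15, 2.

[11] P. Christiano. 2014. Online Local Learning via Semidefinite Programming. In *STOC*.

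[12] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. 2024. Max-Cut with ε-Accurate Predictions. arXiv:2402.18263.

[13] E. D. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. 2006. Correlation Clustering in General Weighted Graphs. *Theoretical Computer Science* 361.

[14] I. Dinur. 2016. Mildly Exponential Reduction from Gap 3SAT to Polynomial-Gap Label-Cover. ECCC TR16-128.

[15] S. Ghoshal, K. Makarychev, and Y. Makarychev. 2024. Constraint Satisfaction Problems with Advice. arXiv:2403.02212.

[16] O. Goldreich, S. Goldwasser, and D. Ron. 1998. Property Testing and its Connection to Learning and Approximation. *J. ACM* 45, 4.

[17] V. Guruswami and A. K. Sinop. 2012. Faster SDP Hierarchy Solvers for Local Rounding Algorithms. In *FOCS*.

[18] P. Manurangsi and P. Raghavendra. 2017. A Birthday Repetition Theorem and Complexity of Approximating Dense CSPs. In *ICALP*.

[19] P. Manurangsi and L. Trevisan. 2018. Mildly Exponential Time Approximation Algorithms for Vertex Cover, Uniform Sparsest Cut and Related Problems. arXiv:1807.09898.

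[20] A. Mazumdar and B. Saha. 2017. Clustering with Noisy Queries. In *NIPS*.

[21] P. Raghavendra and N. Tan. 2012. Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies. In *SODA*.

[22] E. Räty and I. Tomon. 2024. Large Cuts in Hypergraphs via Energy. Preprint.

[23] B. Saha and S. Subramanian. 2019. Correlation Clustering with Same-Cluster Queries Bounded by Optimal Cost. In *ESA*.

[24] K. Voevodski. 2020. Semi-Supervised Max-Sum Clustering. In *CIKM*.

[25] M. Zinkevich. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML*.
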